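\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\title{Short proofs for Stein's method of moments under truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fischer, Gaunt and Swan established a Stein identity for the truncated multivariate normal distribution and showed that the resulting explicit estimators are strongly consistent and asymptotically normal. We give a short, self-contained proof of these results. The identity is obtained by integrating along lines. Both limit theorems, including the asymptotic covariance, are then read off from one exact formula for the estimation error. We need neither a smooth boundary nor an invertible covariance matrix of the sample moments. The Stein identity for truncated products of univariate distributions follows in the same way.
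\end{abstract}

\section{Introduction}

When observations outside a set $K\subset\R^d$ are lost, the remaining data follow a truncated distribution, whose normalising constant is rarely available in closed form. In the Gaussian case, the likelihood can nevertheless be maximised efficiently \cite{DGTZ}. Score matching \cite{H} avoids the constant altogether, and has been adapted to general truncation domains in \cite{LKW,YDS}.

Stein's method of moments \cite{EFGPS} is another way around the constant. Using the multivariate density approach of \cite{MRRS}, Fischer, Gaunt and Swan \cite{FGS} applied it to truncated densities $p_\theta$. They start from the \emph{Stein identity}
\begin{align}\label{eq:stein}
\E\bigg[\frac{\nabla\big(f(X)p_\theta(X)\big)}{p_\theta(X)}\bigg]=0,\qquad X\sim p_\theta,
\end{align}
for test functions $f$ that vanish on the boundary, and estimate $\theta$ from its empirical version. Their main result concerns the truncated normal distribution and has three parts: the identity \eqref{eq:stein}, strong consistency, and asymptotic normality \cite[Theorems 2.3, 2.5 and 2.6]{FGS}. The identity is proved there by exhausting $K$ with piecewise smooth domains, applying the divergence theorem and estimating a surface integral in spherical coordinates. Asymptotic normality is proved by the delta method, with a Jacobian assembled from twelve matrix derivatives.

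We prove all three parts from two observations. First, a line meets an open set in countably many intervals, and $fp_\theta$ vanishes at their ends. Second, the estimator is a linear function of one group of sample moments, so its error is obtained by applying the same linear function to the empirical Stein identity. The only tools are Fubini's theorem, the fundamental theorem of calculus, the law of large numbers, the central limit theorem and Slutsky's lemma.

Both observations have precedents. Integration along coordinate lines is the classical device of score matching \cite{H}, and Yu, Drton and Shojaie \cite{YDS} use it for domains whose sections are countable unions of intervals. Our proof of \eqref{eq:stein} is an application of that device. The identity is also used in \cite{VW}, for sets whose boundary lies in the zero set of a polynomial. Combining an exact error formula with Slutsky's lemma is the textbook treatment of linear estimating equations; the closest instance is due to Forbes and Lauritzen \cite[Proposition 2]{FL}. Their result, like the general theory in \cite{EFGPS}, concerns an exact solution of as many equations as there are parameters. For $d\geq2$ the system in \cite{FGS} is overdetermined, and the symmetrised estimator need not solve it. The point added here is that this estimator is still given by a linear \emph{left inverse} of the system, and nothing more is needed.

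The argument also allows weaker hypotheses. In particular, it covers the test functions recommended in \cite{FGS}, which never satisfy the invertibility hypothesis of \cite[Theorem 2.6]{FGS}. At three places the statements in \cite{FGS} have to be read in the way their proofs use them. These concern slits in the domain, the non-singularity condition and the map whose Jacobian is taken. Remarks \ref{rem:domain}, \ref{rem:singular} and \ref{rem:variant} explain each point with an example; the proofs do not depend on these remarks. All references to \cite{FGS} are to the arXiv version of June 2024.

Section \ref{sec:normal} contains the three results for the normal distribution. Section \ref{sec:product} treats the identity for product distributions \cite[Theorem 3.1]{FGS}.

Our notation is as follows. We write $\Vert\cdot\Vert$ for the Euclidean norm of a vector or matrix, $e_1,\ldots,e_d$ for the standard basis of $\R^d$, and $\mathrm{vec}$ for the map that stacks the columns of a matrix. The symbol $\nabla f$ denotes the gradient (a column) if $f$ is scalar and the Jacobian if $f$ is vector-valued. The interior, closure and boundary of a set $A$ are $\mathrm{int}(A)$, $\overline{A}$ and $\partial A$. Sample means are written $\overline{h(X)}=n^{-1}\sum_{j=1}^n h(X_j)$.

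\section{Truncated multivariate normal distribution}\label{sec:normal}

Let $\mu\in\R^d$, let $\Sigma\in\R^{d\times d}$ be symmetric and positive definite, and regard $\theta=(\mu,\Sigma)$ as a $d\times(d+1)$ matrix. The distribution $TN(\mu,\Sigma)$ on $K$ has density
\begin{align*}
p_\theta(x)=\frac{1}{C(\theta)}\exp\Big(-\frac12(x-\mu)^\top\Sigma^{-1}(x-\mu)\Big),\qquad x\in K.
\end{align*}
Its Stein operator is defined on $U=\mathrm{int}(K)$ by
\begin{align*}
\A_\theta f(x)=\frac{\nabla\big(f(x)p_\theta(x)\big)}{p_\theta(x)}=\nabla f(x)-\Sigma^{-1}(x-\mu)f(x).
\end{align*}
For vector-valued $f$, the matrix $\A_\theta f$ has one such column for each component. We assume about $K$ only what is needed for $\A_\theta f(X)$ to be defined almost surely.

\begin{Assumption}\label{ass:domain}
The set $U$ is non-empty and $K\setminus U$ has Lebesgue measure zero.
\end{Assumption}

Let $\mathscr{G}_\theta$ be the class of continuously differentiable $f:U\to\R$ such that $\int_U\Vert\nabla(fp_\theta)\Vert\,dx<\infty$ and $f(x)p_\theta(x)\to0$ whenever $x\in U$ tends to a point of $\partial U$ or to infinity. A vector-valued function belongs to $\mathscr{G}_\theta$ if its components do.

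\begin{Theorem}\label{thm:stein}
Under Assumption \ref{ass:domain}, if $X\sim TN(\mu,\Sigma)$ and $f\in\mathscr{G}_\theta$, then $\E[\A_\theta f(X)]=0$.
\end{Theorem}

\begin{proof}
We may take $f$ scalar. With $g=fp_\theta$, the $i$th entry of $\E[\A_\theta f(X)]$ is $\int_U\partial_i g\,dx$. For $y\perp e_i$, the open set $U_y=\{t\in\R\,\vert\,y+te_i\in U\}$ is a countable union of disjoint open intervals $(s_k,t_k)$. Each endpoint is infinite or corresponds to a point of $\partial U$, so $g(y+te_i)$ tends to zero there. By Fubini's theorem, $t\mapsto\partial_i g(y+te_i)$ is integrable on $U_y$ for almost every $y$, and for such $y$
\begin{align}\label{eq:line}
\int_{U_y}\partial_i g(y+te_i)\,dt=\sum_k\Big(\lim_{t\uparrow t_k}g(y+te_i)-\lim_{t\downarrow s_k}g(y+te_i)\Big)=0.
\end{align}
Now integrate over $y$.
\end{proof}

\begin{Remark}\label{rem:domain}
The class $\mathscr{F}$ of \cite{FGS} consists of the functions that are smooth on $U$, continuous on $\overline{K}$ and zero on $\partial\overline{K}$, and for which, for every $\theta$, $\nabla(fp_\theta)$ is integrable and $f(x)p_\theta(x)\Vert x\Vert^{d-1}\to0$ at infinity. The proof there treats $\partial\overline{K}$ as the whole boundary, and so disregards the set of slits $\Lambda=\mathrm{int}(\overline{K})\setminus U$. If $\Lambda$ is empty, as it is when $K$ is closed, convex or the interior of its closure, then $\partial U\subset\partial\overline{K}$. Hence $\mathscr{F}\subset\mathscr{G}_\theta$, and we obtain \cite[Theorem 2.3]{FGS} without piecewise smoothness.

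For $f\in\mathscr{F}$, slits can be allowed by running the same proof on $\mathrm{int}(\overline{K})$ in place of $U$. Nothing changes if $\Lambda$ is a null set across which $f$ is continuously differentiable. No differentiability on $\Lambda$ is needed if almost every line parallel to an axis meets $\Lambda$ in a countable set. Indeed, $\Lambda$ is then null, and on each interval the function $h(t)=g(y+te_i)$ is continuous, and smooth off a relatively closed countable set. Thus $h(t)-\int_{t_0}^t h'(s)\,ds$ is continuous and takes only countably many values. It is therefore constant, and \eqref{eq:line} still holds.

Some restriction on $\Lambda$ is necessary. Let $K$ be $(0,1)$ with the Cantor set removed, and let $f(x)=c(x)-x$, where $c$ is the Cantor function. The boundary conditions in \cite[Definition 2.1]{FGS} involve only closures, so this $K$ is formally admitted, and $f\in\mathscr{F}$. However, Stieltjes integration by parts gives $\E[\A_\theta f(X)]=-\int_0^1p_\theta\,dc<0$, with $p_\theta$ extended continuously to $[0,1]$.
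\end{Remark}

We turn to estimation. Let $X,X_1,X_2,\ldots$ be i.i.d.\ with distribution $TN(\mu_0,\Sigma_0)$, and put $\theta_0=(\mu_0,\Sigma_0)$. Take a scalar test function $f_1$ and an $\R^d$-valued test function $f_2$, and write $F=(f_1,f_2^\top)^\top$. We collect the sample moments in two matrices,
\begin{align*}
V_n=\Big(\overline{Xf_1(X)},\ \overline{Xf_2(X)^\top}\Big),\qquad
B_n=\begin{pmatrix}\overline{f_1(X)}&\overline{f_2(X)}^\top\\[3pt] \overline{\nabla f_1(X)}&\overline{\nabla f_2(X)}^\top\end{pmatrix}.
\end{align*}
By the definition of the Stein operator,
\begin{align}\label{eq:linear}
\Sigma\,\overline{\A_\theta F(X)}=\theta B_n-V_n.
\end{align}
Consider arbitrary matrices with the same block structure,
\begin{align*}
V=(v,\ Q),\qquad B=\begin{pmatrix}z&u^\top\\ w&M\end{pmatrix},
\end{align*}
and let $\mathcal{D}$ be the open set of those $B$ for which $z\neq0$ and $zM-wu^\top$ is invertible. For $B\in\mathcal{D}$ define
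\begin{align}\label{eq:L}
\tilde S=(zQ-vu^\top)(zM-wu^\top)^{-1},\qquad S=\frac12\big(\tilde S+\tilde S^\top\big),\qquad L_B(V)=\Big(\frac{v-Sw}{z},\ S\Big).
\end{align}
The Stein estimator of \cite{FGS} is exactly
\begin{align*}
\hat\theta_n=(\hat\mu_n,\hat\Sigma_n)=L_{B_n}(V_n).
\end{align*}
We say that it exists if $B_n\in\mathcal{D}$ and $\hat\Sigma_n$ is positive definite. If $B_n\notin\mathcal{D}$, we assign it an arbitrary fixed value.

\begin{Assumption}\label{ass:moments}
We have $F\in\mathscr{G}_{\theta_0}$, the expectations $V_0=\E[V_1]$ and $B_0=\E[B_1]$ are finite, and $B_0\in\mathcal{D}$.
\end{Assumption}

The first condition serves only to give $\E[\A_{\theta_0}F(X)]=0$, so the slit domains allowed in Remark \ref{rem:domain} are covered as well.

The map $L_B$ is linear and depends continuously on $B\in\mathcal{D}$. Moreover, $L_B(\theta_0B)=\theta_0$. Indeed, $V=\theta_0B$ means that $v=z\mu_0+\Sigma_0w$ and $Q=\mu_0u^\top+\Sigma_0M$, so that
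\begin{align}\label{eq:cancel}
zQ-vu^\top=\Sigma_0(zM-wu^\top).
\end{align}
Hence $\tilde S=S=\Sigma_0$ and $(v-Sw)/z=\mu_0$. By linearity, for every $V$ and every $B\in\mathcal{D}$,
\begin{align}\label{eq:key}
L_B(V)-\theta_0=L_B(V-\theta_0B).
\end{align}
Together with \eqref{eq:linear}, this gives the exact error formula
\begin{align}\label{eq:error}
\hat\theta_n-\theta_0=-L_{B_n}\Big(\Sigma_0\,\overline{\A_{\theta_0}F(X)}\Big)\qquad\text{whenever }B_n\in\mathcal{D}.
\end{align}

\begin{Theorem}\label{thm:consistency}
Under Assumptions \ref{ass:domain} and \ref{ass:moments}, almost surely $\hat\theta_n$ exists for all large $n$ and $\hat\theta_n\to\theta_0$. In particular, the probability that $\hat\theta_n$ exists tends to one.
\end{Theorem}

\begin{proof}
By the strong law of large numbers and Theorem \ref{thm:stein}, almost surely $B_n\to B_0$ and $\overline{\A_{\theta_0}F(X)}\to0$. Then $B_n\in\mathcal{D}$ for large $n$ and $L_{B_n}\to L_{B_0}$, so \eqref{eq:error} gives $\hat\theta_n\to\theta_0$. The symmetric matrices $\hat\Sigma_n$ converge to $\Sigma_0$ and are therefore eventually positive definite.
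\end{proof}

The same formula gives the limit law. To express the covariance also in the form used in \cite{FGS}, let $Y_1$ be the vector that lists the $2d^2+3d+1$ entries of $(V_1,B_1)$. Let $J$ be the Jacobian of $(V,B)\mapsto\mathrm{vec}\,L_B(V)$ at $(V_0,B_0)$, with the variables in the same order.

\begin{Theorem}\label{thm:normality}
Let Assumptions \ref{ass:domain} and \ref{ass:moments} hold, and let $\E[\Vert\A_{\theta_0}F(X)\Vert^2]<\infty$. Then
\begin{align*}
\sqrt n\,\mathrm{vec}(\hat\theta_n-\theta_0)\overset{D}{\longrightarrow}N(0,\Gamma),\qquad
\Gamma=\mathrm{Var}\big[\mathrm{vec}\,L_{B_0}\big(\Sigma_0\A_{\theta_0}F(X)\big)\big].
\end{align*}
If $\mathrm{Var}[Y_1]$ exists, then the moment condition holds and $\Gamma=J\,\mathrm{Var}[Y_1]\,J^\top$.
\end{Theorem}

\begin{proof}
The matrices $\A_{\theta_0}F(X_j)$ are i.i.d., square integrable and, by Theorem \ref{thm:stein}, centred. So $\sqrt n\,\overline{\A_{\theta_0}F(X)}$ converges in distribution to a centred Gaussian matrix with the covariance of $\A_{\theta_0}F(X)$. Almost surely $B_n\in\mathcal{D}$ for large $n$ and $L_{B_n}\to L_{B_0}$. The first claim now follows from \eqref{eq:error} and Slutsky's lemma.

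By \eqref{eq:linear}, $\A_{\theta_0}F(X_1)$ is a linear function of $Y_1$, so it is square integrable if $Y_1$ is. Taking expectations in \eqref{eq:linear} gives $V_0=\theta_0B_0$. Thus, by \eqref{eq:key} and the continuity of $B\mapsto L_B$,
\begin{align*}
L_{B_0+H'}(V_0+H)-\theta_0=L_{B_0+H'}(H-\theta_0H')=L_{B_0}(H-\theta_0H')+o\big(\Vert H\Vert+\Vert H'\Vert\big).
\end{align*}
This identifies $J$ and shows that
\begin{align*}
JY_1=\mathrm{vec}\,L_{B_0}(V_1-\theta_0B_1)=-\mathrm{vec}\,L_{B_0}\big(\Sigma_0\A_{\theta_0}F(X_1)\big),
\end{align*}
whose covariance matrix is $\Gamma$.
\end{proof}

Reading off a derivative from a factorisation such as \eqref{eq:key} is Carath\'eodory's approach to differentiation; see \cite{ABD}. The next two remarks complete the comparison with the statements in \cite{FGS}.

\begin{Remark}\label{rem:singular}
The condition $B_0\in\mathcal{D}$ says that $\E[f_1(X)]\neq0$ and that
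\begin{align*}
\E[\nabla f_2(X)]^\top\E[f_1(X)]-\E[\nabla f_1(X)]\,\E[f_2(X)]^\top
\end{align*}
is invertible. This is the matrix inverted in the proof of \cite[Theorem 2.5]{FGS}. In \cite[Assumption 2.4]{FGS} it is printed with expectations of products in place of products of expectations, and under that condition consistency can fail. Take $K=\R$, $\theta_0=(0,1)$, $f_1(x)=1+x$ and $f_2(x)=x^2-1$. Then $\E[f_1(X)]=1$ and the printed matrix equals $2$. If $h_1,h_2,h_3$ are the sample means of $X$, $X^2-1$ and $X^3-3X$, then
\begin{align*}
\hat\Sigma_n-1=\frac{(1+h_1)h_3-(h_1+h_2)h_2}{2h_1(1+h_1)-h_2}.
\end{align*}
Since $\sqrt n\,(h_1,h_2,h_3)$ converges in distribution to $N(0,\mathrm{diag}(1,2,6))$, this ratio has a standard Cauchy limit.
\end{Remark}

\begin{Remark}\label{rem:variant}
The estimator $\hat\mu_n$ of \cite{FGS} uses the symmetrised matrix, as in \eqref{eq:L}. The map differentiated in \cite[Theorem 2.6]{FGS} instead has $(v-\tilde Sw)/z$ in place of $(v-Sw)/z$. This variant of $L_B$ is also linear, is continuous in $B$ and sends $\theta_0B$ to $\theta_0$. Theorems \ref{thm:consistency} and \ref{thm:normality} and their proofs therefore hold for both versions, each with its own Jacobian.

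The two covariances can differ. Take the standard normal distribution on $K=\R^2$, with $f_1(x)=1+x_1$ and $f_2(x)=(x_1,x_2^3)^\top$. The entry of $-L_{B_0}(\A_{\theta_0}F(x))$ that belongs to the second coordinate of the mean is $x_2-x_1(x_2^3-3x_2)/6$ for \eqref{eq:L}, and $x_2$ for the variant. The asymptotic variances are $7/6$ and $1$.
\end{Remark}

Finally, consider the test functions recommended in \cite{FGS}, namely $f_1(x)=\kappa(x)$ and $f_2(x)=x\kappa(x)$ with $\kappa$ vanishing on the boundary. Here $xf_1(x)=f_2(x)$, so $Y_1$ has repeated entries and $\mathrm{Var}[Y_1]$ is singular. This is excluded in \cite[Theorem 2.6]{FGS} but allowed in Theorem \ref{thm:normality}.

If $\kappa$ does not change sign on $U$ and is not identically zero there, the condition $B_0\in\mathcal{D}$ even follows from the rest of Assumption \ref{ass:moments}. At $(V_0,B_0)$ we have $z=\E[\kappa(X)]\neq0$, and the left-hand side of \eqref{eq:cancel} is $z^2$ times the covariance matrix of the probability density $\kappa p_{\theta_0}/z$. That matrix is positive definite, since a distribution with a density is not concentrated on a hyperplane.

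\section{Products of independent distributions}\label{sec:product}

For $i=1,\ldots,d$, let $p^{(i)}_\theta$ be a continuously differentiable density on a possibly unbounded interval $(a_i,b_i)$. Write $(a,b)$ for the product of these intervals. For $K\subset(a,b)$ and a weight function $\tau_\theta$, the truncated density and its Stein operator are
\begin{align*}
p_\theta(x)=\frac1{C(\theta)}\prod_{i=1}^dp^{(i)}_\theta(x_i),\quad x\in K,\qquad\quad
\A_\theta f=\frac{\nabla(p_\theta\tau_\theta f)}{p_\theta}.
\end{align*}
As in \cite{FGS}, we split $\partial\overline{K}$ into the part $R^{(1)}$ that lies on the boundary of $(a,b)$ and the remainder $R^{(2)}$. We again put $U=\mathrm{int}(K)$ and state the result for $U=\mathrm{int}(\overline{K})$. Slits are handled as in Remark \ref{rem:domain}.

\begin{Theorem}
Let Assumption \ref{ass:domain} hold with $U=\mathrm{int}(\overline{K})$. Let $f$ and $\tau_\theta$ be continuous on $\overline{K}$ and continuously differentiable on $U$, and put $g=p_\theta\tau_\theta f$. Assume that $f=0$ on $R^{(2)}$, that $g(x)\Vert x\Vert^{d-1}\to0$ as $x$ tends to a point of $R^{(1)}$ or to infinity, and that $\int_U\Vert\nabla g\Vert\,dx<\infty$. Then $\E[\A_\theta f(X)]=0$ for $X\sim p_\theta$.
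\end{Theorem}

\begin{proof}
A zero of $p_\theta$ in $U$ is a minimum, so $\nabla p_\theta$ and $\nabla g$ vanish there. Hence $\E[\A_\theta f(X)]=\int_U\nabla g\,dx$. We have $\partial U\subset R^{(1)}\cup R^{(2)}$. The points of $R^{(2)}$ lie in $(a,b)$, where the marginal densities are continuous, so $g$ tends to zero at these points. By hypothesis, it also tends to zero at infinity and at every point of $R^{(1)}$, except possibly the origin when $d\geq2$. In each direction $e_i$, this exception concerns only the line with $y=0$. Thus \eqref{eq:line} holds for almost every $y\perp e_i$, and integration over $y$ gives $\int_U\partial_i g\,dx=0$.
\end{proof}

\end{document}
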